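\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Estimation of Perturbed Vector LRE within Twice the Error Bound of Every Half-Horizon Averaging Window, with Application to State Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging can remove a persistent perturbation from a linear regression equation (LRE), but the best averaging window depends on the unknown perturbation. This paper proposes an estimation law that is defined by linear matrix inequalities and uses no perturbation model. It takes continuous data on a horizon of length $2H$, with any number of parameters and a time-varying regressor. Its error is at most twice the weighted least-squares error bound, uniform over shifts, of every nonnegative window of length $H$. Under persistent excitation and with a growing horizon, the rate depends on the product of the regressor and the perturbation. The error is $O(t^{-m})$ if this product has a bounded $m$-th primitive. It decays exponentially if the product has a finite spectral measure that vanishes near zero. It equals zero after a finite time if the product is a finite sum of zero-mean periodic signals, whose number and periods are unknown. The horizon $2H$ cannot be shortened, and no linear law of bounded gain has the finite-time property. The proposed law stores the data on its horizon. It is applied to a state observer with multiharmonic signals.
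\end{abstract}

\section{Preliminaries}

The results are stated in terms of the following notions.

\medskip
\noindent\textbf{Definition 1.} \emph{A regressor $\varphi(t)\in\R^n$ is persistently exciting $(\varphi\in{\rm PE})$ if there are $\tau,\alpha>0$ with $\frac1\tau\int_t^{t+\tau}\varphi\varphi\T ds\succeq\alpha I_n$ for all $t\ge t_0$.}

\medskip
\noindent\textbf{Definition 2.} \emph{A window on a nonempty compact set $\A\subset[0,\infty)$ is a Borel probability measure $k$ on $\A$. It acts on a signal by $(k*f)(s)=\int f(s-c)\,k(dc)$. A window on $[0,H]$ is said to have length $H$.}

\medskip
\noindent\textbf{Definition 3.} \emph{A matrix window on $\A$ is a finite Borel measure}
\[
X=\begin{bmatrix}p&q\T\\ q&S\end{bmatrix}
\]
\emph{on $\A$, with values in the symmetric positive semidefinite matrices of order $n+1$, whose scalar block $p$ is a window.}

\medskip
\noindent\textbf{Notation.} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For a square matrix, $\Phi_\pm=(\Phi\pm\Phi\T)/2$. For $a\in\R^n$, $\bar a=[1\;\,a\T]\T$. The unit mass at $c$ is $\delta_c$, the uniform window on $[0,l]$ is $u_l$, and $u_0=\delta_0$. The convolution of two windows is a window, their lengths add, and the order of the factors is irrelevant. The parameter error is $\tilde\theta=\hat\theta-\theta$.

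\section{Introduction}

Adaptive observers and controllers commonly rely on the LRE
\begin{equation}\label{lre}
y(t)=\varphi\T(t)\theta+w(t),\qquad t\ge t_0,
\end{equation}
in which $y(t)\in\R$ and $\varphi(t)\in\R^n$ are measured, while the constant vector $\theta$ and the perturbation $w$ are unknown. Dynamic regressor extension and mixing (DREM) \cite{drem} converts \eqref{lre} into the scalar equations
\begin{equation}\label{scalar}
\mathcal Y_i(t)=\Delta(t)\theta_i+\mathcal W_i(t).
\end{equation}
For bounded $\varphi$, suitable extensions give $\Delta(t)\ge\Delta_{\rm LB}>0$ after some time $T$, under persistent \cite{kreis} or finite \cite{wang} excitation.

Glushchenko and Lastochkin \cite{src} studied \eqref{scalar} under two conditions, written here for $t\ge T$:
\begin{itemize}
\item[\textbf{C1.}] $|\mathcal W_i(t)|\le\mathcal W_{\max}$;
\item[\textbf{C2.}] $\big|\int_T^t\Delta^{-1}\mathcal W_i\,ds\big|\le c_{\mathcal W}$.
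\end{itemize}
Their law takes the running mean of $\hat\kappa\mathcal Y_i$, where $\hat\kappa$ is a dynamic estimate of $\Delta^{-1}$. Their result and its successors give the following guarantees.
\begin{itemize}
\item[\textbf{P1.}] If $\Delta\in{\rm PE}$ and a gain inequality holds along the trajectory, the error is bounded under \textbf{C1} and tends to zero under \textbf{C1--C2} \cite[Theorem 1]{src}. The proof yields the rate $O(1/t)$, and faster convergence is left there as a problem.
\item[\textbf{P2.}] With instrumental variables, the perturbation of the extended regression decays as $O(1/t)$. Exponential convergence is proved when the chosen sliding window cancels the perturbation exactly \cite{iv}.
\item[\textbf{P3.}] If enough known elements of a suitably exciting regressor are independent of $w$, the error converges to a neighborhood of zero whose size depends on the window width \cite{ann,gpebo}.
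\end{itemize}
Alternatively, the perturbation can be identified together with $\theta$, provided that it comes from an exosystem of known order \cite{pyrkin}.

Faster averaging has been studied in other fields. Smooth windows give superpolynomial or exponential-type rates for sufficiently regular quasiperiodic signals \cite{das,tongli,tong}, and have been used in least-squares problems \cite{colbrook}. These methods are linear in the averaged data. Ruth and Bindel \cite{ruth} learn the window from a quasiperiodic signal in order to find its mean, which corresponds to a constant regressor. Convex programs that compete with the best time-invariant filter are known for denoising in Gaussian noise \cite{jn,hjno}.

This paper gives one convex law that competes with all nonnegative windows of half its horizon, for vector $\theta$, a time-varying regressor and a deterministic perturbation. Neither stationarity nor a perturbation model is assumed, and the loss is a factor of two for every $n$. The main difficulty is that the window and the parameter multiply each other, so a direct search over both is nonconvex.

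Several ingredients are borrowed. Testing one filter against another by convolution comes from \cite{jn,gl}. Pairwise comparison of candidate parameters is used in \cite{lm}. Resolving such comparisons by a mixed strategy of a skew-symmetric game is the idea of maximal lotteries \cite{fishburn}. Replacing a distribution by its moment matrix is standard \cite{lasserre}. The particular windows in the proofs are classical and are credited there.

\section{Problem Statement}

Consider
\begin{equation}\label{reg}
Y(t)=\Phi(t)\theta+W(t),\qquad t\ge T,
\end{equation}
where $Y(t)\in\R^n$ and $\Phi(t)\in\R^{n\times n}$ are measured and continuous. Two cases are of main interest:
\begin{itemize}
\item[\textbf{(a)}] equation \eqref{scalar} with $\Delta(t)\ne0$ for $t\ge T$, as in \cite{src}. The unknown is $\theta_i$, and $\Phi=1$, $Y=\mathcal Y_i/\Delta$, $W=\mathcal W_i/\Delta$;
\item[\textbf{(b)}] the original equation \eqref{lre}, with $T=t_0$, $\Phi=\varphi\varphi\T$, $Y=\varphi y$, $W=\varphi w$.
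\end{itemize}

At time $t$, choose $0<H\le(t-T)/2$ and a nonempty compact set of delays $\A\subset[0,H]$. Continuous data correspond to $\A=[0,H]$, and sampled data to a finite grid. The choice $H=(t-T)/2$ is called the \emph{growing horizon}. For a window $k$ on $\A$, put
\begin{equation}\label{ar}
\alpha(k)=\min_{c\in\A}\lambda_{\min}\big((k*\Phi_+)(t-c)\big),\qquad
\rho(k)=\max_{c\in\A}\|(k*W)(t-c)\|.
\end{equation}
If $\alpha(k)>0$, the estimate $(k*\Phi)^{-1}(k*Y)$ has error at most $\rho(k)/\alpha(k)$ at each instant $t-c$, $c\in\A$. In case (b) it is the weighted least-squares estimate. The window that minimizes this bound depends on $W$.

The task is to find a law that uses only $Y$ and $\Phi$ on $[t-2H,t]$ and guarantees
\begin{equation}\label{goal}
\|\tilde\theta(t)\|\le2\inf_{k:\ \alpha(k)>0}\frac{\rho(k)}{\alpha(k)}.
\end{equation}

To derive explicit rates from \eqref{goal}, the following excitation condition will be used:
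\begin{itemize}
\item[\textbf{E.}] there are $\tau\ge0$ and $\alpha>0$ such that $(u_\tau*\Phi_+)(s)\succeq\alpha I_n$ for all $s\ge T+\tau$.
\end{itemize}

\noindent\textbf{Remark 1.} \emph{In case (a), condition \textbf{E} holds with $\tau=0$, $\alpha=1$. In case (b), it holds when $\varphi\in{\rm PE}$. Case (b) places the conditions directly on $\varphi w$. This matters because extension and mixing may prevent conditions such as \textbf{C2} from holding \cite{ann}.}

\section{Main Result}

For a matrix window $X$ on $\A$, define the symmetric matrix
\begin{equation}\label{M}
M_X(s)=\int_{\A}\begin{bmatrix}
2Y\T dq-\tr(\Phi\,dS)&(\Phi_-\,dq-Y\,dp)\T\\
\Phi_-\,dq-Y\,dp&\Phi_+\,dp
\end{bmatrix}.
\end{equation}
Here the integration variable is $c$, and $Y,\Phi$ are evaluated at $s-c$. This matrix is linear in $X$.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let the estimation law select any matrix window $X$ on $\A$ that satisfies the linear matrix inequalities}
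\begin{equation}\label{lmi}
M_X(t-c')\succeq0\qquad\text{for all }c'\in\A,
\end{equation}
\emph{and return}
\begin{equation}\label{law}
\hat\theta(t)=q(\A),
\end{equation}
\emph{with $\hat\theta(t)=0$ if there is no such $X$. Suppose that $\alpha(k)>0$ for at least one window on $\A$. Then \eqref{lmi} is feasible, and every solution satisfies \eqref{goal}.}

\medskip
\emph{The proofs for this section are collected in the Appendix.}

\medskip
The law can be read as a contest. One player announces a delay $c$ and a candidate $a$, and the other announces $c'$ and $b$. At the instant $s=t-c-c'$, the first player pays
\begin{equation}\label{pay}
g_s(a,b)=(a-b)\T\big(\Phi(s)(a+b)-2Y(s)\big).
\end{equation}
In case (b), this equals $(y-\varphi\T a)^2-(y-\varphi\T b)^2$. A matrix window records the moments of a randomized strategy up to order two, and \eqref{lmi} says that the strategy never loses on average. One possible opponent announces the true $\theta$ and draws its delay from the best window. A strategy can avoid losing to that opponent only if its candidates are close to $\theta$.

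The next theorem turns \eqref{goal} into convergence rates. The law is the same in all four statements, and it is not told which of them applies.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let \textbf{E} hold, $\A=[0,H]$ and $h=H-\tau>0$. Then the law \eqref{lmi}, \eqref{law} has the following properties.}
\begin{itemize}
\item[\textbf{S1)}] \emph{For every $W$,}
\[
\|\tilde\theta(t)\|\le\frac2\alpha\max_{[t-H-\tau,\,t]}\|W\|.
\]
\item[\textbf{S2)}] \emph{If $W=D^{(m)}$ on $[t-2H,t]$ for some $m\ge1$, then}
\[
\|\tilde\theta(t)\|\le\frac{4^m\,m!}{\alpha h^m}\max_{[t-2H,\,t]}\|D\|.
\]
\item[\textbf{S3)}] \emph{If $W(s)=\int_{|\nu|\ge\omega}e^{\ii\nu s}\sigma(d\nu)$, where $\omega>0$ and the vector measure $\sigma$ has total variation at most $c_\sigma$, then}
\[
\|\tilde\theta(t)\|\le\frac{2c_\sigma}{\alpha\cosh(\omega h/2)}.
\]
\item[\textbf{S4)}] \emph{Let $W=W^1+\dots+W^J+r$, where each $W^j$ is continuous and has period $P_j$ and zero mean. Put $\ell=\sum_j\ell_j$, with $\ell_j=P_j/2$ if $W^j$ is a sinusoid of frequency $2\pi/P_j$, and $\ell_j=P_j$ otherwise. If $h\ge\ell$, then}
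\[
\|\tilde\theta(t)\|\le\frac2\alpha\max_{[t-H-\tau-\ell,\,t]}\|r\|.
\]
\emph{In particular, $\hat\theta(t)=\theta$ when $r=0$.}
\end{itemize}

To compare with \textbf{P1}, take case (a) and the growing horizon. No gain inequality is needed. For all $t>T$, condition \textbf{C1} and $\Delta\ge\Delta_{\rm LB}$ give $|\tilde\theta_i|\le2\mathcal W_{\max}/\Delta_{\rm LB}$, while \textbf{C2} alone gives $|\tilde\theta_i|\le8c_{\mathcal W}/(t-T)$. Thus boundedness and convergence are both retained, although the coefficient of $c_{\mathcal W}/t$ is larger than in \cite{src}.

The gain appears when the perturbation has more structure. With the growing horizon, \textbf{S2} gives $O(t^{-m})$ for bounded $D$, \textbf{S3} gives $O(e^{-\omega t/4})$, and \textbf{S4} with $r=0$ gives zero error for $t>T+2(\tau+\ell)$. The last conclusion holds in case (b) whenever $\varphi\in{\rm PE}$ and $w$ are trigonometric polynomials with no common frequency, zero included. Indeed, $\varphi w$ is then a finite sum of sinusoids.

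\medskip
\noindent\textbf{Remark 2.} \emph{Instruments, as in \cite{iv}, are also covered. Let $\zeta,\varphi,y$ be continuous, and let $u_\tau*(\zeta\varphi\T)$ converge uniformly, as $\tau\to\infty$, to a constant matrix $\Lambda$ of rank $n$. At time $t$, put $\Lambda_t=(u_{2H}*(\zeta\varphi\T))(t)$, $\Phi=\Lambda_t\T\zeta\varphi\T$ and $Y=\Lambda_t\T\zeta y$. For a sufficiently large fixed $\tau$ and all large $H$, the matrix $u_\tau*\Phi$ is uniformly close to $\Lambda\T\Lambda$. Hence \textbf{E} holds with $\alpha=\frac12\lambda_{\min}(\Lambda\T\Lambda)$, and Theorem 2 applies to $W=\Lambda_t\T\zeta w$, with $\Lambda_t$ bounded.}

\medskip
For $\A=[0,H]$, the convex problem \eqref{lmi} is infinite-dimensional. For $\A=\{0,T_s,\dots,NT_s\}$ and $H=NT_s$, it uses $2N+1$ samples. It is then a semidefinite program with $N+1$ matrix variables and $N+1$ matrix inequalities, all of order $n+1$. Sampling preserves exactness for multiharmonic perturbations.

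\medskip
\noindent\textbf{Corollary 1.} \emph{Let $W$ be a finite sum of sinusoids with frequencies $0<\omega_j\le\pi/T_s$. Suppose that $\sum_{l=0}^{N_0}\Phi_+(s-lT_s)\succ0$ for all $s\ge T+N_0T_s$. If}
\[
N\ge N_0+\sum_j\big\lceil\pi/(\omega_jT_s)\big\rceil,
\]
\emph{then the sampled law gives $\hat\theta(t)=\theta$ for all $t\ge T+2NT_s$.}

\medskip
\noindent\textbf{Remark 3.} \emph{The inequalities need not be solved exactly. If $M_X(t-c')\succeq-\varepsilon I_{n+1}$ on $\A$, the proof of Theorem 1 shows that, for every $k$ with $\alpha(k)>0$,}
\[
\|\tilde\theta(t)\|^2\le\frac{4\rho^2(k)}{\alpha^2(k)}+\frac{2\varepsilon(1+\|\theta\|^2)}{\alpha(k)}.
\]

The following theorem limits what other laws can achieve. An estimator here is an arbitrary function of the measured data, and it may know the class of perturbations. Worst cases are taken over that class and over all $\theta$.

\medskip
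\noindent\textbf{Theorem 3.} \emph{In \textbf{L1}, consider case (a) or (b) with any regressor such that $\|\Phi\|\le\beta$. In \textbf{L2--L4}, let $n=1$ and $\Phi\equiv1$.}
\begin{itemize}
\item[\textbf{L1)}] \emph{On the class in \textbf{S2} with $\max\|D\|\le c_D$, every estimator based on $[t-2H,t]$ has worst-case error at least $m!\,c_D/(\beta H^m)$.}
\item[\textbf{L2)}] \emph{On the class in \textbf{S3}, every estimator based on $[t-2H,t]$ has worst-case error at least $c_\sigma/\cosh(\omega H)$.}
\item[\textbf{L3)}] \emph{If $L<2H$, no estimator based on $[t-L,t]$ is exact for all $\theta$ and all smooth zero-mean perturbations of period at most $H$.}
\item[\textbf{L4)}] \emph{Let $T=0$ and $\hat\theta(t)=\int_{[0,t]}Y\,d\mu_t$, where the real measures $\mu_t$ do not depend on $Y$, have total variation at most $\Gamma$, and have total mass tending to one. Let $\epsilon_t(\nu)$ be the largest error for $\theta=0$ and a unit sinusoid $W$ of frequency $\nu$. Put $\psi(\nu)=\liminf(-t^{-1}\ln\epsilon_t(\nu))$, where $t\to\infty$ through the integers. Then}
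\[
\int_0^\infty\frac{\psi(\nu)}{\nu^2}\,d\nu\le\pi\Gamma\ln(3\Gamma).
\]
\end{itemize}

By \textbf{L1}, the order in \textbf{S2} is optimal for every bounded PE regressor. In particular, a bounded first primitive, which is what \textbf{C2} supplies, permits no uniform rate better than $1/t$. By \textbf{L2}, the exponent in \textbf{S3} is within a factor of two of the best possible for a constant regressor. By \textbf{L3}, a shorter horizon cannot give \eqref{goal} for $\A=[0,H]$, whatever constant replaces 2.

Statement \textbf{L4} covers the law of \cite{src} with $\Delta\equiv1$ and zero initial estimate, as well as the smooth-window averages of \cite{das,tongli,tong}. For all such laws, $\psi$ is finite almost everywhere and is not bounded below by any positive multiple of $\nu$. They therefore have neither property \textbf{S3} nor property \textbf{S4}.

The growing horizon needs growing memory. If finite-time convergence and the exponent in \textbf{S3} are given up, a fixed number of integrators is enough. For $j\ge2$, put $L=2^j$, $t_j=T+2^j$ and
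\[
k_j=u_{L/4}*u_{L/8}*\dots*u_1*\underbrace{u_1*\dots*u_1}_{L/2\text{ factors}} .
\]
This window has a known density supported in $[0,L]$. Hence $\Phi_j=(k_j*\Phi)(t_{j+1})$ and $Y_j=(k_j*Y)(t_{j+1})$ are produced by $n^2+n$ integrators that are reset at $t_j$.

\medskip
\noindent\textbf{Proposition 1.} \emph{In case (a) or (b), let \textbf{E} hold. On $[t_{j+1},t_{j+2})$, set $\hat\theta=\Phi_j^{-1}Y_j$, or zero if $\Phi_j$ is singular. Then $\tilde\theta=O(t^{-m})$ for every $m$ such that $W$ has a bounded $m$-th primitive. Under the hypothesis of \textbf{S3}, $\tilde\theta=O(e^{-\gamma t})$ for some $\gamma=\gamma(\omega)>0$.}

\section{Application to State Observation}

Following \cite{src}, and taking a scalar output, consider
\[
\dot x=Ax+\phi(y,u)+G(y,u)\theta,\qquad y=Cx+v.
\]
Here $A,C,\phi,G$ are known, $v$ is a measurement disturbance, and all signals are continuous and defined for $t\ge t_0$. Choose $K$ so that $A_K=A-KC$ is Hurwitz. The observer of \cite{src} can be written as
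\begin{equation}\label{obs}
\dot\xi=A_K\xi+Ky+\phi(y,u),\qquad\dot\Omega=A_K\Omega+G(y,u),\qquad\hat x=\xi+\Omega\hat\theta .
\end{equation}
The signal $e=\xi+\Omega\theta-x$ obeys $\dot e=A_Ke+Kv$. It is the error that the observer would have if $\theta$ were known. Moreover,
\begin{equation}\label{obsreg}
y-C\xi=\varphi\T\theta+w,\qquad\varphi\T=C\Omega,\qquad w=v-Ce,\qquad\hat x-x=e+\Omega\tilde\theta .
\end{equation}

Fix $\lambda>0$ such that all eigenvalues of $A_K$ have real part below $-\lambda$. Suppose that $G(y(t),u(t))$ and $v(t)$ are trigonometric polynomials up to terms $O(e^{-\lambda t})$. By variation of constants, so are $\Omega$, $\varphi$ and $w$.

\medskip
\noindent\textbf{Corollary 2.} \emph{Under these assumptions, let $\varphi\in{\rm PE}$, and let the trigonometric parts of $\varphi$ and $w$ have no common frequency, zero included. Apply \eqref{lmi}, \eqref{law} to the regression in \eqref{obsreg}, using case (b), $\A=[0,H]$ and the growing horizon. Then}
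\[
\tilde\theta(t)=O(e^{-\lambda t/2}),\qquad\hat x(t)-x(t)=e(t)+O(e^{-\lambda t/2}).
\]

Indeed, $\varphi w$ is a finite sum of sinusoids plus $O(e^{-\lambda t})$. Since $t-H-\tau-\ell=t/2+O(1)$, statement \textbf{S4} gives the first estimate. The second follows because $\Omega$ is bounded.

\section{Examples}

The three examples of \cite{src} are treated analytically, with $t_0=0$, $\A=[0,H]$ and the growing horizon. No numerical experiments are reported.

\subsection{A persistently exciting regressor}

Let $\varphi=[\sin t\;\;1]\T$ and $w=\sin t+0.2\sin0.1t$. The term $\sin t$ cannot be distinguished from a change of $\theta_1$, so write $y=\varphi\T\theta'+0.2\sin0.1t$ with $\theta'=\theta+[1\;\,0]\T$.

For this regression in case (b), $W(s-10\pi)=-W(s)$, and \textbf{E} holds for every $\tau>0$. The window $k=\frac12(\delta_0+\delta_{10\pi})*u_\tau$ has $\rho(k)=0$ and $\alpha(k)>0$. Theorem 1 gives $\hat\theta_2(t)=\theta_2$ for all $t>20\pi$. In \cite{src}, the convergence of this estimate is asymptotic.

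\subsection{A finitely exciting regressor}

Let $\varphi=[e^{-t}\;\;1]\T$, with the same $w$. The extension of \cite[Theorem 2]{src}, with gain 10, leads to \eqref{scalar} with $d:=\mathcal W/\Delta=(I_2-\Sigma)^{-1}V$, where
\[
\dot\Sigma=-10\varphi\varphi\T\Sigma,\quad\Sigma(0)=I_2,\qquad
\dot V=10\varphi(w-\varphi\T V),\quad V(0)=0 .
\]
The norm $\|\Sigma z\|$ is nonincreasing. It is constant on $[0,1]$ only if $\varphi\T z$ vanishes there, which forces $z=0$. Hence $\|\Sigma(t)\|\le\|\Sigma(1)\|<1$ for $t\ge T=1$.

Next, $\frac{d}{dt}\|V\|^2\le5w^2$, so $\dot V_1=O(\sqrt t\,e^{-t})$ and $V_1$ is bounded. Therefore $\dot V_2=-10V_2+10w+O(e^{-t})$, and both $V$ and $d$ are bounded for $t\ge1$. The equation for the second row of $\Sigma$ shows likewise that this row is $O(e^{-t})$. As $d=V+\Sigma d$, the component $d_2$ is a sum of two sinusoids plus $O(e^{-t})$. Statement \textbf{S4} in case (a) gives $\tilde\theta_2=O(e^{-t/2})$.

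\subsection{The state observer}

Let
\[
A=\begin{bmatrix}0&1\\0&-169.5\end{bmatrix},\quad
G=\begin{bmatrix}0\\16900\end{bmatrix},\quad
K=\begin{bmatrix}100\\1\end{bmatrix},\quad C=[1\;\;0],
\]
and $v=5\sin5t+0.2\sin t+1$. Both roots of $\det(sI_2-A_K)=(s+100)(s+169.5)+1$ are real and below $-100$, and $\varphi\to16900/16951$. The transfer function from $v$ to $w$ is $\det(sI_2-A)/\det(sI_2-A_K)$. It vanishes at $s=0$, so $w$ has no constant term. Corollary 2 applies with $\lambda=100$ and gives $\tilde\theta=O(e^{-50t})$.

\section{Conclusion}

For continuous data, one convex law attains twice the error bound of every nonnegative window of half its horizon. Under the excitation condition \textbf{E}, this addresses the rate question of \cite{src}. The order $1/t$ cannot be improved uniformly when only the first primitive is bounded. On the classes in \textbf{S2--S4}, the law converges at higher polynomial rates, exponentially or in finite time, without knowing the class. Its costs are the stored data and a semidefinite feasibility problem at each update. The constant 2 in \eqref{goal} is not claimed to be optimal, and a recursive solution of \eqref{lmi} remains to be found.

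\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\emph{Proof of Theorem 1.} Consider functions $f(c,a)=\bar a\T Q(c)\bar a$, where $Q$ is symmetric and continuous on $\A$. These are the polynomials in $a$ of degree at most two with coefficients continuous in $c$. For a matrix window $X$, put
\[
E_X[f]=\int_\A\tr(Q\,dX).
\]
This functional is linear, and
\[
E_X[1]=1,\qquad E_X[a]=q(\A),\qquad E_X\big[\|a\|^2\big]=\tr S(\A).
\]
If $f\ge0$ everywhere, then $Q(c)\succeq0$ by homogeneity and continuity, so $E_X[f]\ge0$. Expanding \eqref{pay} gives
\[
-g_s(a,b)=2Y\T a-a\T\Phi a+2b\T(\Phi_-a-Y)+b\T\Phi_+b .
\]
Comparison with \eqref{M} shows that
\begin{equation}\label{ident}
\bar b\T M_X(s)\bar b=-E_X[g_{s-c}(a,b)]\qquad\text{for all }b\in\R^n .
\end{equation}

\emph{Error bound.} Fix a window $k$ with $\alpha_k=\alpha(k)>0$, and write $\rho_k=\rho(k)$. Suppose only that, for some $\eta\ge0$,
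\begin{equation}\label{test}
\bar\theta\T M_X(t-c')\bar\theta\ge-\eta\qquad\text{for all }c'\in\A .
\end{equation}
With $z=a-\theta$, equation \eqref{reg} gives $g_s(a,\theta)=z\T\Phi(s)z-2z\T W(s)$. Integrate \eqref{test} against $k(dc')$. By \eqref{ident} and Fubini's theorem,
\[
E_X\big[z\T(k*\Phi_+)(t-c)\,z-2z\T(k*W)(t-c)\big]\le\eta .
\]
For all $c\in\A$ and all $z$, the expression in brackets is at least
\[
\alpha_k\|z\|^2-2\rho_k\|z\|\ \ge\ \frac{\alpha_k}{2}\|z\|^2-\frac{2\rho_k^2}{\alpha_k}.
\]
The right-hand side is a quadratic polynomial, so positivity of $E_X$ yields
\begin{equation}\label{second}
E_X\big[\|z\|^2\big]\le\frac{4\rho_k^2}{\alpha_k^2}+\frac{2\eta}{\alpha_k}.
\end{equation}
Since $E_X[z]=\tilde\theta$, we also have $0\le E_X[\|z-\tilde\theta\|^2]=E_X[\|z\|^2]-\|\tilde\theta\|^2$. A solution of \eqref{lmi} satisfies \eqref{test} with $\eta=0$, which proves \eqref{goal}. The choice $\eta=\varepsilon(1+\|\theta\|^2)$ proves Remark 3.

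\emph{Feasibility.} Let $\mathcal X_R$ be the set of matrix windows with $\tr S(\A)\le R$. It is nonempty, convex and weak-$*$ closed. It is also bounded, since the variation of each entry is dominated by the trace. Thus $\mathcal X_R$ is weak-$*$ compact. Define
\[
B(X,X')=-\int_\A\tr\big(M_X(t-c')\,X'(dc')\big)=E_{X'}E_X[g_{t-c-c'}(a,b)],
\]
where $E_X$ acts on $(c,a)$ and $E_{X'}$ on $(c',b)$. The two functionals commute by Fubini's theorem, and $B$ is affine and weak-$*$ continuous in each argument. Exchanging $(c,a)$ with $(c',b)$ reverses the sign of $g_{t-c-c'}(a,b)$. Hence $B(X,X)=0$.

The minimax theorem \cite{sion} states that $\min\max=\max\min$ for a separately continuous and separately affine function on a product of compact convex sets. Therefore
\[
\min_{X\in\mathcal X_R}\max_{X'\in\mathcal X_R}B(X,X')
=\max_{X'\in\mathcal X_R}\min_{X\in\mathcal X_R}B(X,X')
\le\max_{X'\in\mathcal X_R}B(X',X')=0 .
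\]
Let $X_R$ attain the minimum. Taking $X'=\bar b\,\bar b\T\delta_{c'}$ gives
\begin{equation}\label{trunc}
\bar b\T M_{X_R}(t-c')\bar b\ge0\qquad\text{for }c'\in\A,\ \|b\|^2\le R .
\end{equation}
For $R\ge\|\theta\|^2$, this includes \eqref{test} with $\eta=0$. By \eqref{second} and $\|a\|^2\le2\|\theta\|^2+2\|z\|^2$, all these $X_R$ lie in $\mathcal X_{R_0}$, where $R_0=2\|\theta\|^2+8\rho_k^2/\alpha_k^2$.

Let $X$ be a weak-$*$ cluster point of $X_R$ as $R\to\infty$. For fixed $b$ and $c'$, inequality \eqref{trunc} passes to the limit. So $\bar b\T M_X(t-c')\bar b\ge0$ for all $b\in\R^n$ and $c'\in\A$, which is \eqref{lmi}. \hfill$\square$

\medskip
\emph{Proof of Theorem 2.} Let $k'$ be a window on $[0,h]$, and put $k=u_\tau*k'$. For $s\in[t-H,t]$, the matrix $(k*\Phi_+)(s)$ is an average of values of $u_\tau*\Phi_+$ at instants no earlier than $t-H-h\ge T+\tau$. Hence $\alpha(k)\ge\alpha$. Since $k*W=u_\tau*(k'*W)$, Theorem 1 gives
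\begin{equation}\label{red}
\|\tilde\theta(t)\|\le\frac2\alpha\max_{s\in[t-H-\tau,\,t]}\|(k'*W)(s)\| .
\end{equation}
It remains to choose $k'$.

\textbf{S1)} Take $k'=\delta_0$.

\textbf{S2)} We use the perfect B-spline \cite{schoenberg}. Put $c_j=\frac h2(1-\cos\frac{j\pi}{m})$ for $j=0,\dots,m$. Let $k'$ be the distribution of $\sum_j\lambda_jc_j$, where $(\lambda_0,\dots,\lambda_m)$ is uniform on the standard simplex. The Hermite--Genocchi formula for divided differences reads
\[
(k'*D^{(m)})(s)=m!\sum_{j=0}^m\gamma_jD(s-c_j),\qquad\gamma_j=\prod_{l\ne j}(c_l-c_j)^{-1}.
\]
The sign of $\gamma_j$ is $(-1)^j$. Apply the formula to the Chebyshev polynomial $x\mapsto T_m(1+2(x-s)/h)$. It equals $(-1)^j$ at $s-c_j$ and has leading coefficient $2^{2m-1}h^{-m}$. Thus $\sum_j|\gamma_j|=2^{2m-1}h^{-m}$. All points $s-c_j$ that occur in \eqref{red} lie in $[t-2H,t]$, and the claim follows.

\textbf{S3)} We use the continuous Dolph--Chebyshev window \cite{maas} and verify that it is nonnegative. Put $L=h/2$, $Z_1=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $Z_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The matrix $\ii\nu Z_1+\omega Z_2$ has zero trace, and its square is $(\omega^2-\nu^2)I_2$. By the Lie product formula,
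\[
F(\nu):=\cosh\big(L\sqrt{\omega^2-\nu^2}\big)
=\lim_{N\to\infty}\tfrac12\tr\big[(e^{\ii\nu LZ_1/N}e^{\omega LZ_2/N})^N\big].
\]
The entries of $e^{\omega LZ_2/N}$ are nonnegative. Each term of this sequence is therefore the Fourier transform of a nonnegative measure on $[-L,L]$, whose mass is $\cosh\omega L$. By weak-$*$ compactness, the same is true of $F$.

Normalize this measure and shift it by $L$ to obtain $k'$. For $|\nu|\ge\omega$, we have $|F(\nu)|=|\cos(L\sqrt{\nu^2-\omega^2})|\le1$. Hence $\|k'*W\|\le c_\sigma/\cosh\omega L$.

\textbf{S4)} The window $u_{P_j}$ annihilates $W^j$. For a sinusoid of frequency $2\pi/P_j$, so does the two-impulse window $\frac12(\delta_0+\delta_{P_j/2})$ of input shaping \cite{singer}. Let $k'$ be the convolution of these $J$ windows. It has length $\ell$, and $k'*W=k'*r$. Substitution into \eqref{red} completes the proof. \hfill$\square$

\medskip
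\emph{Proof of Corollary 1.} Put $x_j=\omega_jT_s\in(0,\pi]$ and $N_j=\lceil\pi/x_j\rceil$ for $j\ge1$, so that $\pi\le N_jx_j<2\pi$. The points $e^{-\ii lx_j}$, $l=0,\dots,N_j$, leave no gap longer than $\pi$ on the unit circle. Zero is therefore a convex combination of them. Its coefficients define a window on the grid that annihilates the $j$-th sinusoid.

Convolve these windows with the uniform window on $\{0,T_s,\dots,N_0T_s\}$. The result $k$ is supported in $\A$ and satisfies $\rho(k)=0$ and $\alpha(k)>0$. Theorem 1 applies. \hfill$\square$

\medskip
\emph{Proof of Theorem 3.} Suppose that a symmetric class contains a perturbation $W$ equal to $\Phi b$ on the horizon. The pairs $(b,-W)$ and $(-b,W)$ both give $Y=0$ there, so any estimator has error at least $\|b\|$ for one of them. In case (b), these pairs are realized by $w=\mp\varphi\T b$, and both give $y=0$.

\textbf{L1)} Choose $\|b\|=m!\,c_D/(\beta H^m)$. The $m$-fold integral $D$ of $\Phi b$, started at $t-H$, satisfies $\|D\|\le\beta\|b\|H^m/m!=c_D$ on the horizon. The observation above applies.

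\textbf{L2)} Put $\nu_j=\sqrt{\omega^2+(j\pi/H)^2}$ for $j\in\mathbb Z$. For real $|x|\le H$, consider
\[
f(z)=\frac{\cos\big(x\sqrt{z^2+\omega^2}\big)}{(z^2+\omega^2)\sin Hz}.
\]
The numerator is entire. One of the square roots of $z^2+\omega^2$ lies within $\omega$ of $z$, so the numerator has modulus at most $e^{H(|\operatorname{Im}z|+\omega)}$. Hence $f=O(|z|^{-2})$ on the squares with vertices $(\pm1\pm\ii)(N+\frac12)\pi/H$, and its residues sum to zero.

The residue at $j\pi/H$ is $(-1)^j\cos(\nu_jx)/(H\nu_j^2)$. The residue at each of $\pm\ii\omega$ is $-1/(2\omega\sinh\omega H)$. Therefore
\[
U(x):=\frac{\omega\sinh\omega H}{H}\sum_{j\in\mathbb Z}\frac{(-1)^j\cos\nu_jx}{\nu_j^2}=1\qquad\text{for }|x|\le H .
\]
Since $\sum_j\nu_j^{-2}=(H/\omega)\coth\omega H$, the absolute values of the coefficients of $U$ sum to $\cosh\omega H$. Thus $W(s)=c_\sigma U(s-t+H)/\cosh\omega H$ belongs to the class in \textbf{S3}. It equals $c_\sigma/\cosh\omega H$ on the horizon, and the observation above applies.

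\textbf{L3)} The construction is the one that shows sharpness of the Fine--Wilf periodicity theorem \cite{finewilf} for nearby periods. Choose $L/2<P_1<P_2\le H$. Take a smooth function $f$ of integral one, supported in $|x|<P_1-L/2$, and put
\[
Y^j(s)=\sum_{l\in\mathbb Z}f(s-t+L/2-lP_j),\qquad j=1,2 .
\]
On $[t-L,t]$, only the term $l=0$ contributes, so the two signals coincide there. Yet $Y^j$ is the sum of the parameter $1/P_j$ and a smooth zero-mean perturbation of period $P_j$. These parameters are different.

\textbf{L4)} Put $f_t(z)=\int e^{\ii zs}\mu_t(ds)$, so that $\epsilon_t(\nu)=|f_t(\nu)|=|f_t(-\nu)|$. The function $f_t$ is entire and bounded by $\Gamma$ in the closed upper half-plane. For such a function, the Poisson--Jensen inequality \cite{koosis} states that
\[
\ln|f_t(\ii\eta)|\le\frac\eta\pi\int_\R\frac{\ln|f_t(\nu)|}{\nu^2+\eta^2}\,d\nu,\qquad\eta>0 .
\]
Take $\eta=1/(2\Gamma t)$. Then $|f_t(\ii\eta)-f_t(0)|\le\Gamma\eta t=1/2$, so $|f_t(\ii\eta)|\ge1/3$ for large $t$. The Poisson kernel has unit mass, and therefore
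\[
\int_0^\infty\frac{t^{-1}\ln(\Gamma/\epsilon_t(\nu))}{\nu^2+\eta^2}\,d\nu\le\pi\Gamma\ln(3\Gamma).
\]
The integrand is nonnegative, so Fatou's lemma gives the claim. \hfill$\square$

\medskip
\emph{Proof of Proposition 1.} Let $L/4\ge\tau$. If $\tau>0$, disjoint intervals of length $\tau$ cover at least half of any interval of length $L/4$. Since $\Phi\succeq0$, it follows that $u_{L/4}*\Phi\succeq\frac\alpha2I_n$. For $\tau=0$, this is immediate. Thus $\Phi_j\succeq\frac\alpha2I_n$, and for $t\in[t_{j+1},t_{j+2})$,
\[
\|\tilde\theta(t)\|\le\frac2\alpha\|(k_j*W)(t_{j+1})\|,\qquad t-T<4L .
\]

Suppose that $W=D^{(m)}$ and $j\ge m+1$. Apply the identity $(u_l*\dot f)(s)=(f(s)-f(s-l))/l$ to the first $m$ factors of $k_j$. This bounds the norm on the right by $L^{-m}\sup\|D\|\prod_{l=1}^m2^{l+2}$, which is $O(t^{-m})$.

Under the hypothesis of \textbf{S3}, put $\varkappa=\sup_{|\nu|\ge\omega}|\sin(\nu/2)/(\nu/2)|<1$. The last $L/2$ factors bound the same norm by $c_\sigma\varkappa^{L/2}\le c_\sigma\varkappa^{(t-T)/8}$. \hfill$\square$

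\end{document}
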